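# Purchasing Mean-Reverting Items with a Limited Number of Price Quotes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An item whose price follows an Ornstein–Uhlenbeck process has to be bought within $T$ mean-reversion times. The buyer may request $N$ price quotes, and chooses the time of each after seeing the previous ones. We measure the optimal policy by its effective horizon, the length of continuous review that gives the same expected cost. We prove that this horizon is asymptotic to $\min\{T,\frac12N\log\log N\}$. Thus about $2T/\log\log T$ quotes are necessary and sufficient to match continuous review, whereas $N$ quotes at preset times are worth a horizon of only $O(N/\log N)$. We also find the second-order term throughout the transition. With a budget of one quote per $\Delta$ time units, the excess cost over continuous review is $T^{-1/(e^{2\Delta}-1)+o(1)}$, and we determine it up to a factor $1+o(1)$. A threshold policy with explicit waiting times attains these bounds. The sharp results are for zero holding cost, and the power-law upper bound extends to convex holding costs.

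## 1 Introduction

This paper concerns a buyer who must purchase an item with a mean-reverting price before a deadline, and who sees the price only by asking for it. A fuel purchaser who works through requests for quotation is an example. She cannot ask continually, but she can ask again soon after a promising quote and much later after a poor one. How many quotes does she need to do as well as a buyer who watches the price all the time?

Inventory models with random prices usually take the review times as given. They are periodic in Kalymon [10] and continuous in Berling and Martínez-de-Albéniz [2]. Our starting point is the work of Dourban and Yedidsion [4], who review an autoregressive price at $N$ equally spaced times. They prove that a threshold policy is optimal and compute it from crossing probabilities and overshoot expectations. They also show how the threshold scales with the review interval when the product of that interval and the reversion rate is fixed. We keep their $N$ reviews and let the buyer time them.

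In the optimal stopping literature, Kitapbayev and Leung [12] characterize the continuous-review threshold by an early exercise premium formula, like that of the American put (Jacka [9]). Dupuis and Wang [5] find the loss from stopping a diffusion on a fine uniform grid. Kennedy and Kertz [11] and Kühne and Rüschendorf [13] relate long-horizon stopping to extreme value theory. For the extremes themselves, a uniform grid reproduces the continuous maximum only if its step is $o(1/\log T)$; see Piterbarg [15] and Zarfaty et al. [17].

Adaptive observation times have been studied in other settings. Control charts with variable sampling intervals [16] sample sooner near the limits. Bayraktar and Kravitz [1] use our information structure in quickest detection and prove convergence to continuous observation. Dyrssen and Ekström [6] treat sequential testing with costly observations. Calvin et al. [3] and Grill et al. [8] locate the extremum of a Brownian path with few adaptive evaluations, which may go back in time. We know of no earlier result that determines the budget needed over a long horizon, or the loss at a given budget.

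In this work we determine both, for every budget $N=O(T)$ (Theorems 1 and 2). The scale has a simple heuristic explanation. A bargain lies about $u=\sqrt{2\log T}$ standard deviations below the mean. By reversibility, the price is typically $ue^{-s}$ below the mean $s$ time units earlier. So a bargain gives a warning of length $\log u\approx\frac12\log\log T$. Our proof compares every policy with a continuous-review buyer whose clock runs slow. The time lost by this clock is explicit, and we average it using balance equations in the spirit of Manne [14].

Section 2 sets up the model. Section 3 constructs the comparison and the review policy. Section 4 derives the effective horizon and the excess cost.

## 2 Model

The price follows $dX_t=K(\theta-X_t)dt+\sigma dW_t$. At equally spaced times it is an $AR(1)$ process, as in [4]. We measure time in units of $1/K$ and work with the standardized *saving* $Y_t=\sqrt{2K}(\theta-X_{t/K})/\sigma$. Minimizing the expected price means maximizing the expected saving. The generator of $Y$ is $F''-yF'$, and its transition operator is
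$$P_sF(y)=E\,F(e^{-s}y+\sigma_sZ),\qquad \sigma_s=\sqrt{1-e^{-2s}}.$$
Here $Z$ is standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. The holding cost is zero until Section 4.3.

The initial saving $y_0$ is fixed and known. After the $k$-th quote the buyer either buys at that quote or chooses a *gap* $s_k>0$ and then receives
$$y_{k+1}=e^{-s_k}y_k+\sigma_{s_k}Z_{k+1},\tag{1}$$
where the $Z_k$ are independent standard normal variables. Both decisions may depend on $Z_1,\dots,Z_k$, or equivalently on the quotes so far. Write $t_n=\sum_{k<n}s_k$. The purchase index $\nu$ must satisfy $\nu\le N$ and $t_\nu\le T$, where $T=\infty$ is allowed. The values with $N$ quotes and with continuous review are
$$V_N(T)=\sup E\,y_\nu,\qquad v(t,y)=\sup_{\tau\le t}E_yY_\tau,$$
where $\tau$ ranges over stopping times of $Y$.

**Definition 1** *Effective Horizon*

The effective horizon $H$ is the least solution of $v(H,y_0)=V_N(T)$. For finite $T$, the *excess cost* is $R=v(T,y_0)-V_N(T)$.

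We let $N\to\infty$ and put
$$\lambda=\log N,\qquad M=\lambda^{1/20},\qquad D_*=N\lambda^{-20}.$$
A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform over policies.

## 3 Clock based solution

We use the following facts from [12, Theorem 3.1 and eqs. (3.25)–(3.37) of the arXiv version]. They are stated there with a positive discount rate, and the proof applies unchanged at rate zero.

There is a continuous nondecreasing threshold $b(t)\ge0$ such that, for $t>0$, $v(t,y)=y$ exactly when $y\ge b(t)$. The function $v$ is continuous and is convex in $y$. On $\{y<b(t)\}$ it is $C^{1,2}$, with $v_t=v_{yy}-yv_y$ and $v_y(t,b(t)-)=1$. For $0\le s\le t$,
$$v(t,y)=P_sv(t-s,\cdot)(y)+\int_0^sE_y[Y_a;\,Y_a\ge b(t-a)]\,da.\tag{2}$$
In particular, $v(T-t_k,y_k)$ is a supermartingale under every policy when $T$ is finite.

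Let $g=v_t$ below the threshold and $g=0$ elsewhere, and put $\kappa(t)=\phi(b(t))$.

**Lemma 1** *As $t\to\infty$:*

1. *$\kappa(t)\sim1/(t\sqrt{2\log t})$, $\ b(t)^2=2\log t+\log\log t-\log\pi+o(1)$, and $b(t)-v(t,y_0)\sim1/b(t)$.*
2. *$b(t)-b(t-s)=O((1+s)/t)$ for $0\le s\le t/2$.*
3. *For all $s\ge0$, the quantity $P_sg(t,\cdot)(y)$ is at most $(1+t^{-2/3})\kappa(t)$ if $|y|\le2\log t$, and at least $(1-t^{-1/10})\kappa(t)$ if $|y|\le(\log t)^{1/4}$.*

**Proof.** See Appendix 1. ∎

It follows that
$$v_t(t,y_0)\sim\frac1{t\sqrt{2\log t}}.\tag{3}$$
Hence, at a horizon $D\in[D_*,N\lambda]$, an error $\delta=o(\lambda^{-1/2})$ in value corresponds to an error $O(\delta D\sqrt\lambda)$ in horizon.

Next we record properties of the quotes that hold however they are timed.

**Lemma 2** *Fix an integer $j\ge1$. Under every policy:*

1. *$E\max_ky_k^2=O(\lambda)$, and w.o.p. $\max_k|y_k|\le\lambda$.*
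2. *If $F$ is deterministic and $|F(y)|\le\lambda(1+|y|)^j$, then w.o.p., for all $n\le\nu$,*
$$\Big|\sum_{k<n}(F-P_{s_k}F)(y_k)\Big|\le N^{2/3},\tag{4}$$
$$\sum_{k<n}(1-e^{-s_k})\,y_k^{2j}=O(N).\tag{5}$$

*Moreover, restricting all gaps to be at most $S$ lowers $V_N(T)$ by $O(\sqrt\lambda\,e^{-S})$.*

**Proof.** Freeze the sequence after the purchase. Both $F=e^{y^2/4}$ and $F=y^{2j}$ satisfy $F''-yF'\le C-F$, and therefore
$$F-P_sF\ge(1-e^{-s})(F-C).$$
The first choice gives $Ee^{y_k^2/4}=O(N)$ for $k\le N$. Part 1 follows from Jensen's and Markov's inequalities.

The sum in (4) is $F(y_0)-F(y_n)$ plus a martingale with increments $F(y_{k+1})-P_{s_k}F(y_k)$. For each fixed $m$, the increments have $L^m$ norm $\lambda^{O(1)}$. By Burkholder's inequality, the maximal absolute value of the martingale has $L^m$ norm at most $\sqrt N\lambda^{O(1)}$. This proves (4), and the choice $F=y^{2j}$ gives (5).

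Finally, replace $s_k$ by $\min(s_k,S)$ in (1), keep the same $Z_k$ and $\nu$, and call the new quotes $y_k'$. An unchanged gap does not increase $|y_k-y_k'|$. After a shortened gap, both quotes are within $e^{-S}(|y_k|+|y'_k|+|Z_{k+1}|)$ of $Z_{k+1}$. Now apply part 1. ∎

By part 1 and the Cauchy–Schwarz inequality, events of negligible probability contribute negligibly to the expectations below.

### 3.1 Waiting Time and Lost Time calculation

Fix a threshold $b>1$, a quote $y$ and a parameter $q>0$. After time $a$, the threshold is $\zeta(a)=(b-ye^{-a})/\sigma_a$ conditional standard deviations above the forecast.

**Definition 2** *Waiting Time*

For $y<b$, the waiting time $s_q(y)$ is the time at which $\zeta$ falls to $\sqrt{b^2+q^2}$. For $y\ge b$ it is zero.

**Definition 3** *Lost Time*

The time lost in a gap of length $s$ is
$$L(y,s)=\frac1{\phi(b)}\int_0^sE_y[Y_a;\,Y_a\ge b]\,da.$$
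This is the premium in (2) with the threshold frozen, divided by the marginal value of time.

**Lemma 3** *For $y<b$,*
$$s_q(y)=\log\cosh\Big(\operatorname{arsinh}\frac bq-\operatorname{arsinh}\frac yq\Big).\tag{6}$$
*Put $p=be^{-q^2/2}/\sqrt{b^2+q^2}$. Let $\Lambda_q(y)=0$ for $y\ge b$, and otherwise*
$$\Lambda_q(y)=\int_q^\infty\frac{b\,\sigma_{s_\rho(y)}}{\sqrt{b^2+\rho^2}}\Big(\frac b{\sqrt{b^2+\rho^2}}-\frac y{\sqrt{y^2+\rho^2}}\Big)e^{-\rho^2/2}\,\frac{d\rho}\rho.\tag{7}$$
*Then $0\le\Lambda_q(y)\le p\min\{s_q(y),2/q^2\}$, and for all $s\ge0$,*
$$L(y,s_q(y))\le(1+b^{-2})\Lambda_q(y),\qquad L(y,s)\ge(1-b^{-2})\big[\Lambda_q(y)+p\,(s-s_q(y))\big]^+.$$

**Proof.** Put $z=\sqrt{b^2+q^2}$ and $e^a=\cosh w$ with $w>0$. Then $\zeta=(b\cosh w-y)/\sinh w$, so $\zeta\ge z$ is equivalent to
$$y\le b\cosh w-z\sinh w=q\sinh\big(\operatorname{arsinh}(b/q)-w\big).$$
This gives (6). It also shows, for every $y$, that $\zeta(a)\ge z$ exactly when $a\le s_q(y)$.

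We have $E_y[Y_a;Y_a\ge b]=b\bar\Phi(\zeta)+\sigma_aE(Z-\zeta)^+$. For $a\le s_q(y)$, the Mills ratio bounds place the integrand of $L$ between $1-b^{-2}$ and $1+b^{-2}$ times
$$f(a)=\frac{b\,\phi(\zeta(a))}{\zeta(a)\,\phi(b)}\le p.$$
For $a>s_q(y)$ the integrand is at least $b\bar\Phi(z)/\phi(b)\ge(1-b^{-2})p$.

For $y<b$, substitute $a=s_\rho(y)$ with $\rho>q$. Then $\zeta^2=b^2+\rho^2$, and differentiating (6) gives $\int_0^{s_q(y)}f=\Lambda_q(y)$. The bounds on $L$ and the bound $\Lambda_q\le ps_q$ follow. The bound $\Lambda_q\le2p/q^2$ follows directly from (7). ∎

### 3.2 Review Policy

A *clock* is a sequence $D_{k+1}=D_k-s_k+\ell_k$ with $0\le\ell_k\le s_k$. We always take $D_*\le D_0\le N\lambda$. At step $k$, the quantities $s_q$, $\Lambda_q$, $L$ and $p=p_k$ are evaluated at $b=b(D_k)$. Note that $b(D_k)^2\sim2\lambda$ while $D_k\ge D_*$. By (2),
$$P_sv(D-s+\ell,\cdot)(y)-v(D,y)=\int_{D-s}^{D-s+\ell}P_sg(t,\cdot)(y)\,dt-\int_0^sE_y[Y_a;Y_a\ge b(D-a)]\,da.\tag{8}$$
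We first use this identity to bound an arbitrary policy.

**Lemma 4** *Take a policy with gaps at most $\lambda^2$, any $q>0$, and*
$$\ell_k=(1-1/\lambda)\big[\Lambda_q(y_k)+p_k(s_k-s_q(y_k))\big]^+.$$
*Let $n$ be the first index with $D_n<D_*$. If the event $\{n\le\nu,\ \sum_{k<n}\ell_k<T-D_0\}$ has negligible probability, then $Ey_\nu\le v(D_0,y_0)$ up to a negligible error.*

**Proof.** Lemma 3 gives $\ell_k\le s_k$. Suppose $D_k\ge D_*$ and $|y_k|\le\lambda$. By Lemma 1, the first integral in (8) is at most $(1+N^{-1/2})\kappa(D_k)\ell_k$. Since $b$ is nondecreasing, the second is at least $\kappa(D_k)L(y_k,s_k)$. By Lemma 3, their difference is nonpositive.

So $v(D_k,y_k)$ is a supermartingale until $n$, $\nu$, or the first quote with $|y_k|>\lambda$. The last possibility is negligible. If $\nu<n$, then $y_\nu\le v(D_\nu,y_\nu)$. If $n\le\nu$ and $\sum_{k<n}\ell_k\ge T-D_0$, then $D_n\ge T-t_n$. In that case the conditional expectation of $y_\nu$ at step $n$ is at most $v(T-t_n,y_n)\le v(D_n,y_n)$. Optional stopping completes the proof. ∎

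The matching policy uses the waiting time (6), except after an unusual quote or near the end of the clock.

**Algorithm 1** *Review Policy with parameters $q$ and $D_0$*

Start with $y=y_0$ and $D=D_0$.

1. If $y\ge b(D)-e^{-\lambda^2}$ or $D=0$, buy.
2. *Regular step.* If $D\ge D_*$ and $|y|\le M$, set $s=s_q(y)$ and $\ell=(1+1/\lambda)\Lambda_q(y)$.
3. *Careful step.* Otherwise set $\ell=0$ and $s=\sup\{a<D:\lambda\sigma_a\le\min(b(D-a)-y,\ \lambda^{-2})\}$.
4. Wait for time $s$ and obtain a new quote $y$. Replace $D$ by $D-s+\ell$ and return to line 1.

**Lemma 5** *Let $q$ be bounded away from zero. Run Algorithm 1 for at most $N$ steps, ignoring the deadline.*

1. *W.o.p. it makes $O(N\lambda^{-9})$ careful steps.*
2. *If w.o.p. it buys in line 1 by time $T$, then $V_N(T)\ge v(D_0,y_0)$ up to a negligible error.*

**Proof.** See Appendix 2. ∎

## 4 Effective Horizon Properties

Put
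$$\Delta=T/N,\qquad r=e^{-\Delta},\qquad A=\frac1{e^{2\Delta}-1}.$$
We allow $\Delta$ to depend on $N$, subject to $\Delta\ge\Delta_0$ for a fixed $\Delta_0>0$. Along a subsequence, $A\log N$ either tends to infinity or stays bounded, and we treat these cases in turn.

We work on the event where Lemma 2 holds for the finitely many functions used, and where Lemma 5(1) holds when Algorithm 1 is run. On that event the estimates are deterministic.

### 4.1 Abundant quotes

**Theorem 1** *If $A\log N\to\infty$, then*
$$T-H\sim N\,\frac{(1-r^2)^{3/2}\,e^{r/(1-r)}}{2A\log T}\left(\frac{\pi e}{T^2\log T}\right)^{A/2}.$$

In this case $\Delta=O(\log\lambda)$. Put $c=\sqrt{1-r^2}$, which is bounded away from zero. For fixed $\epsilon\in[0,1]$ define
$$q^2=A\,b(T)^2-\frac{2r+3r^2+2\epsilon}{c^2},\qquad W_\epsilon=\frac{Nc^3e^{-q^2/2}}{q^2}.\tag{9}$$
Then $q\to\infty$ and $q^2\asymp r^2\lambda$, so $(\log\lambda)/\lambda=o(1/q)$. By Lemma 1 and the identity $(r+\frac32r^2)/c^2=r/(1-r)+A/2$, the theorem says that $T-H\sim W_0$. Also, $W_\epsilon\sim e^{\epsilon/c^2}W_0$ and $N^{-O(1)}\le W_\epsilon=o(N/q^2)$. Negligible errors can therefore be ignored.

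Let $D_*\le D\le T$ and $b=b(D)$. Lemma 1 gives $b^2-b(T)^2=2\log(D/T)+o(1)=O(\log\lambda)$. By (6) and (9),
$$e^{2s_q(0)}=1+\frac{b^2}{q^2}=\frac1{r^2}\Big(1+\frac{2r+3r^2+2\epsilon+r^2(b^2-b(T)^2)}{q^2}\Big).$$
At $\operatorname{arsinh}(b/q)$, the first two derivatives of $\log\cosh$ are thus $c+o(1/q)$ and $r^2+o(1)$. Taylor expansion yields
$$s_q(y)=\Delta-\frac{cy}q+\frac{r+\frac32r^2+\epsilon+r^2\log(D/T)+\frac12r^2y^2}{q^2}+o(q^{-2})(1+|y|^3).\tag{10}$$
This holds for all real $y$, because $s_q$ is Lipschitz in $y/q$ and $b/q$ is bounded below.

The measure $e^{-\rho^2/2}d\rho/\rho$ in (7) has mass asymptotic to $e^{-q^2/2}/q^2$ and concentrates at $\rho\sim q$. Hence
$$p\sim ce^{-q^2/2},\qquad \frac{\Lambda_q(y)}p=\frac{c^2+o(1)+O(|y|/q)}{q^2}.\tag{11}$$

A change of order $q^{-2}$ in the mean gap changes the lost time by a constant factor, so we need the mean gap to that precision. At this order, the timing of the quotes biases their average.

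**Lemma 6** *Consider the first $n\le\nu$ steps of a policy with gaps at most $\lambda^2$. Take a clock with $0\le D_n\le D_0\le T$ and $\sum_{k<n}\ell_k\le N/q^2$. Let $J=\{k<n:s_k\ge\Delta_0/2\}$, and suppose that $D_k\ge D_*$ on $J$. Write*
$$\langle a\rangle=\frac1N\sum_{k\in J}a_k,\qquad \mu=1-\frac{|J|}N,\qquad x_k=s_k-s_q(y_k),\qquad \chi=\langle|x|\rangle.$$
*Then, with $I=T^{-1}\int_{D_n}^{D_0}\log(t/T)\,dt\ge-1$,*
$$\langle s_q(y)\rangle=(1-\mu)\Delta+\frac{\epsilon+r^2(1+I)}{q^2}+o(q^{-2}+\mu+\chi).\tag{12}$$

**Proof.** By (5), each fixed moment $\langle|y|^j\rangle$ is bounded. Apply (4) to $F=y$ and to $F=y^2$:
$$\frac1N\sum_{k<n}(1-e^{-s_k})y_k=O(N^{-1/3}),\qquad \frac1N\sum_{k<n}(1-e^{-2s_k})(y_k^2-1)=O(N^{-1/3}).$$
Put $\xi=(\mu+\chi)^{3/4}$. By Hölder's inequality and (5), the indices outside $J$ contribute $O(\xi)$ to each average. On $J$, (10) gives
$$e^{-s_k}=r(1+cy_k/q)+o(1/q)(1+y_k^6)+O(\min\{1,|x_k|\}).$$
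The last term also contributes $O(\xi)$, by Hölder's inequality. The second balance equation and then the first give
$$\langle y^2\rangle=1+O(1/q+\xi),\qquad \langle y\rangle=\frac{rc}{(1-r)q}+o(1/q)+O(\xi).$$
The two terms of (10) that involve $y$ therefore average to
$$-\frac{r+r^2/2}{q^2}+o(q^{-2})+O(\xi/q).$$
This error is admissible, since $\xi/q\le q^{-1/2}(\mu+\chi+q^{-2})$.

The decrements $\delta_k=D_k-D_{k+1}$ satisfy $\langle|\delta-\Delta|\rangle=O(\chi+1/q)$, and those outside $J$ sum to at most $\mu\Delta_0N$. Also $|\log(t/T)|=O(\log\lambda)$ on $[D_*/2,T]$, and its integral over $[0,D_*]$ is $O(D_*\log\lambda)$. Comparing $\sum_J\delta_k\log(D_k/T)$ with the integral $TI$ gives
$$\langle\log(D/T)\rangle=I+O(\log\lambda)(\mu+\chi+1/q).$$
After multiplication by $r^2/q^2=O(1/\lambda)$, this error is admissible too. Averaging (10) proves (12). ∎

**Proof of Theorem 1.** *Lower bound on $H$.* Fix $\epsilon>0$ and run Algorithm 1 with $q$ from (9) and $D_0=T-(1+\epsilon)W_\epsilon$. Let $n\le N$ be the number of steps.

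A regular gap is at least $\Delta-o(1)-\operatorname{arsinh}(M/q)$. If $q\ge M^2$, the last term is $o(1)$. Otherwise it is at most $\log(2M+1)$, while $\Delta\ge8\log M-o(1)$. So regular gaps are at least $\Delta/2$. Careful gaps are at most $\lambda^{-6}$. Thus $J$ is the set of regular steps, and $\chi=0$.

By (11) and $\langle|y|\rangle=O(1)$, we have $\sum\ell_k\le(1+o(1))W_\epsilon$. Hence
$$t_n=D_0-D_n+\sum_{k<n}\ell_k\le T.$$
If $n=N$, then $\mu=O(\lambda^{-9})$, and (12) gives $t_N/N\ge\Delta+(\epsilon-o(1))/q^2$, a contradiction. So the algorithm buys within both constraints. Lemma 5 gives $T-H\le(1+\epsilon+o(1))W_\epsilon$.

*Upper bound on $H$.* By Lemma 2 we may assume that all gaps are at most $\lambda^2$. Take $\epsilon=0$ in (9), fix $\beta\in(0,1)$, and use the clock of Lemma 4 with $D_0=T-\beta W_0$. Suppose that it first falls below $D_*$ at $n\le\nu$, and that $\sum_{k<n}\ell_k<\beta W_0$. With $\alpha_k=\Lambda_q(y_k)/p_k\ge0$, (11) gives
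$$\langle(x+\alpha)^+\rangle\le(\beta+o(1))\,c^2/q^2.\tag{13}$$
In particular, $\langle x^+\rangle\le q^{-2}$.

We have $t_n\ge D_0-D_*=T-o(N/q^2)$ and $I=-1+o(1)$. On the other hand,
$$t_n/N\le\mu\Delta_0/2+\langle x\rangle+\langle s_q(y)\rangle.$$
Substituting (12) yields
$$\mu\Delta_0/2+\langle x^-\rangle\le\langle x^+\rangle+o(q^{-2}+\mu+\chi).$$
This implies first that $\mu+\chi=O(q^{-2})$, and then that $\langle x\rangle\ge-o(q^{-2})$. By (11),
$$\langle(x+\alpha)^+\rangle\ge\langle x\rangle+\langle\alpha\rangle\ge(c^2-o(1))/q^2,$$
which contradicts (13). Lemma 4 therefore gives $T-H\ge(\beta-o(1))W_0$.

Letting $\epsilon\downarrow0$ in the first bound and $\beta\uparrow1$ in the second completes the proof. ∎

### 4.2 Scarce quotes

Let $\gamma$ be Euler's constant and $\operatorname{Ein}(x)=\int_0^x(1-e^{-w})\,dw/w$.

**Theorem 2** *If $A\log N$ stays bounded, then*
$$H=\frac N2\Big(\log\log N+\gamma-\operatorname{Ein}(A\log N)+o(1)\Big).$$
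*In particular, without a deadline, $H=\frac N2(\log\log N+\gamma+o(1))$.*

**Proof.** Put $u=\sqrt{2\lambda}$ and $q_0=ue^{-\Delta}$, so that $q_0^2/2=A\lambda+o(1)$. Define
$$G(q)=\int_q^\infty e^{-\rho^2/2}\frac{d\rho}\rho,\qquad m(q)=\log\frac uq-G(q)=\frac12\big(\log\lambda+\gamma-\operatorname{Ein}(q^2/2)\big).$$
The last equality uses $\int_x^\infty e^{-w}dw/w=\operatorname{Ein}(x)-\log x-\gamma$, and it extends $m$ to $q=0$. We must show that $H/N=m(q_0)+o(1)$.

Let $1/\log\lambda\le q=O(1)$. For $|y|\le M$ put
$$F_1(y)=\operatorname{arsinh}\frac yq,\qquad F_2(y)=\int_q^\infty\frac y{\sqrt{y^2+\rho^2}}\,e^{-\rho^2/2}\frac{d\rho}\rho,$$
and continue both functions as constants beyond $\pm M$. They are odd and $(1/q)$-Lipschitz. Their sup norms are $(\frac1{20}+o(1))\log\lambda$ and $o(\log\lambda)$, respectively.

For $D_*\le D\le N\lambda$ and $|y|\le M$, (6) and (7) give
$$s_q(y)=\log\frac uq-F_1(y)+o(1),\qquad \Lambda_q(y)=G(q)-F_2(y)+o(1).\tag{14}$$
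For the second formula, note that $b/\sqrt{b^2+\rho^2}$ and $\sigma_{s_\rho(y)}$ are $1+O(M^2/\lambda)$ when $\rho\le M$, and that $\rho>M$ contributes $o(1)$. Also $p=\bar p+O(1/\lambda)$, where $\bar p=e^{-q^2/2}$ is bounded away from zero.

For the first $n$ steps, now let $J=\{k<n:s_k\ge\frac14\log\lambda,\ |y_k|\le M\}$, and define $\langle\cdot\rangle$ and $\mu$ from this set. Oddness gives $|P_sF_i(y)|\le e^{-s}|y|/q$, which is $o(1)$ on $J$. By (4),
$$|\langle F_i(y)\rangle|\le2\|F_i\|_\infty\frac{n-|J|}N+o(1).\tag{15}$$

*Lower bound.* Run Algorithm 1 with $q=\max\{e^\epsilon q_0,\epsilon\}$ and $D_0=N(m(q)-\epsilon)$. By (14), $J$ is the set of regular steps. By Lemma 5, both averages in (15) are $o(1)$. Hence
$$t_n=n\log(u/q)+o(N)\le T,\qquad D_0-D_n=n\,m(q)+o(N),$$
where we used $\log(u/q)\le\Delta-\epsilon$. Since $D_n\ge0$, we have $n<N$. Lemma 5 gives $H/N\ge m(q)-\epsilon-o(1)$.

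*Upper bound.* Restrict the gaps to be at most $S=2\log\lambda$. This costs $O(\lambda^{-3/2})$ in value, which is $o(N)$ in horizon at horizons of order $N\log\lambda$. Use the clock of Lemma 4 with $q=\max\{q_0,1/\log\lambda\}$ and $D_0=N(m(q)+\epsilon)$. Suppose that it first falls below $D_*$ at $n\le\nu$. With $\Gamma_k=s_q(y_k)-\Lambda_q(y_k)/p_k\ge0$,
$$D_k-D_{k+1}=(1-\bar p)s_k+\bar p\min\{s_k,\Gamma_k\}+o(1).$$

On $J$, we have $\Gamma_k=\Gamma-F_1(y_k)+F_2(y_k)/\bar p+o(1)$, where
$$\Gamma=\log(u/q)-G(q)/\bar p=(\tfrac12+o(1))\log\lambda.$$
Outside $J$ the gap is below $\frac14\log\lambda$, except at $O(N/M^2)$ indices by (5). The gaps at those indices sum to $o(N)$. Using (15),
$$\frac1N\sum_{k<n}\min\{s_k,\Gamma_k\}\le(1-\mu)\Gamma+\mu\big(\tfrac1{10}+\tfrac14+o(1)\big)\log\lambda+o(1)\le\Gamma+o(1).$$

Furthermore, $(1-\bar p)t_n/N\le(1-\bar p)\log(u/q)+o(1)$. When $q=q_0$ this follows from the deadline, and otherwise $(1-\bar p)S=o(1)$. Adding the two bounds gives $D_0-D_n\le N(m(q)+o(1))$. Thus $D_n\ge(\epsilon-o(1))N>D_*$, a contradiction. Lemma 4 gives $H/N\le m(q)+\epsilon+o(1)$.

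Since $\operatorname{Ein}$ is Lipschitz on $[0,\infty)$, letting $\epsilon\downarrow0$ completes the proof. ∎

### 4.3 Excess cost, preset schedules and holding cost

**Corollary 1** *As $N,T\to\infty$:*

1. *$H\sim\min\{T,\frac12N\log\log N\}$.*
2. *If $N\sim2\beta T/\log\log T$ for a fixed $\beta>0$, then $\sqrt{2\log T}\,R\to\max\{0,\log(1/\beta)\}$.*
3. *If $\Delta=T/N$ is fixed, then*
$$R\sim\frac{(1-r^2)^{3/2}e^{r/(1-r)}(\pi e)^{A/2}}{2\sqrt2\,A\Delta}\;T^{-A}(\log T)^{-(3+A)/2}.$$

**Proof.** Part 1 follows from Theorems 1 and 2 when $N\le T$, and from monotonicity in $N$ otherwise. For the other parts, integrate (3) from $H$ to $T$. ∎

For comparison, the usual bound on a Gaussian maximum limits every preset schedule, including periodic review.

**Lemma 7** *If the $N$ quote times are fixed in advance, the effective horizon is $O(N/\log N)$. For fixed $\Delta$, the excess cost is then at least $(1-o(1))\log\log T/\sqrt{2\log T}$.*

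**Proof.** Put $a=b(N/\lambda)$. Since $(a-y_0e^{-t})/\sigma_t\ge\sqrt{a^2-y_0^2}$, we have $E(Y_t-a)^+=O(\phi(a)/a^2)$ uniformly in $t$. By Lemma 1,
$$Ey_\nu\le a+\sum_kE(y_k-a)^+=v(N/\lambda,y_0)+O(\lambda^{-1/2}).$$
Both claims follow from (3). ∎

Finally, suppose that buying $t$ time units before the deadline costs an additional $\int_0^th$. Let $h\ge0$ be nondecreasing, so that the holding cost is convex as in [4], and let it grow at most polynomially. Denote by $R^h$ the excess cost of $N$ adaptive quotes over continuous review in this problem.

**Theorem 3** *Under the assumptions of Theorem 1, $R^h=O(R\log\log N)$.*

**Proof.** The continuous-review value is $v^h(t,y)=y-\int_0^th+U(t,y)$, where
$$U(t,y)=\sup_{\tau\le t}E_y\int_0^\tau\big(h(t-a)-Y_a\big)\,da.$$
The function $U$ is continuous and is nondecreasing in $t$ and $h$. It is nonincreasing and 1-Lipschitz in $y$. Its zero set therefore has a nondecreasing, left-continuous threshold $b^h\ge b$. The two monotonicity properties correspond to Lemmas 3 and 5 of [4].

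We use [7, Proposition 4.2]: if the reward is a square-integrable Itô process, the compensator of its Snell envelope grows only in the stopping region, at a rate at most the negative part of the drift. Here this gives
$$v^h(t,y)-P_sv^h(t-s,\cdot)(y)\le\int_0^sE_y[Y_a;Y_a\ge b^h(t-a)]\,da.$$

Run Algorithm 1 with $D_0=T$, all $\ell_k=0$, and $\epsilon=1$ in (9). Use $b^h$ in lines 1 and 3, but keep $b$ in line 2. The analysis of careful steps in Appendix 2 applies to $b^h$. As in the proof of Theorem 1, (12) shows that the algorithm buys within $N$ quotes w.o.p.

Sum the displayed inequality over the steps. Careful steps and the final purchase lose a negligible amount. By (17) in Appendix 2 and Lemma 3, a regular step loses at most $4\kappa(D_k)e^{-q^2/2}/q^2$, up to a negligible error. Regular gaps are at least $\Delta/2$, so
$$\sum_{k\text{ regular}}\kappa(D_k)\le\frac2\Delta\int_{D_*/2}^T\kappa(t)\,dt=O\Big(\frac{\log\lambda}{\Delta\sqrt\lambda}\Big).$$
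The claim follows, since $R\asymp e^{-q^2/2}/(q^2\Delta\sqrt\lambda)$ by Theorem 1 and (3). ∎

## 5 Conclusion

A well-timed quote is worth about $\frac12\log\log N$ mean-reversion times of continuous review, while a preset quote is worth $O(1/\log N)$. The buyer can therefore match continuous review with an average review frequency that tends to zero. At any fixed frequency, adaptive timing improves the excess cost from logarithmic decay to a power of the horizon. In both regimes, the policy asks again when a confidence band around the price forecast reaches the threshold.

The results are asymptotic, and the auxiliary constants in Algorithm 1 were chosen for the proofs. With a holding cost we have proved only an upper bound on the excess cost.

## Appendix 1 *Proof of Lemma 1*

Drive two copies of $Y$, started at $y<y'$, by the same noise. Their difference is $(y'-y)e^{-a}$. Hence $0\le v_y\le1$, and
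$$Y^y_{\tau_1\vee\tau_2}+Y^{y'}_{\tau_1\wedge\tau_2}\ge Y^{y'}_{\tau_1}+Y^y_{\tau_2}.$$
Optimizing over $\tau_1\le t+\delta$ and $\tau_2\le t$ shows that $v(t+\delta,y)-v(t,y)$ is nonincreasing in $y$. Since $E_yY_\tau=y-E_y\int_0^\tau Y_a\,da$, this difference lies in $[0,\delta(1+|y|)]$. So $g$ is nonincreasing in $y$, and $0\le g\le1+|y|$.

Below the threshold, $(\phi v_y)_y=\phi g$. Integration and smooth fit give $\int g\phi=\kappa$. By monotonicity of $g$,
$$\kappa\,\Phi(y)\le\phi(y)v_y(t,y)\le\kappa\qquad\text{for }y\le b=b(t).\tag{16}$$

Let $\bar v(t)=\int v(t,y)\phi(y)dy$. Integrating (2) against $\phi$ gives $\bar v'=\kappa$. If $b$ were bounded, $\bar v$ would grow linearly, contradicting $v\le\max(y,b)$. Thus $b\to\infty$.

By (16), $b-v(t,0)=\kappa\int_0^bdy/\phi(y)+O(b\kappa)$. Also
$$\bar v-v(t,0)=\int_0^\infty v_y\bar\Phi\,dy-\int_{-\infty}^0v_y\Phi\,dy=O(b\kappa),$$
where convexity gives $v_y\le\kappa/\phi(0)$ on the negative axis. Therefore
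$$\bar v=\Psi(b)+O(b\kappa),\qquad \Psi(b)=b-e^{-b^2/2}\int_0^be^{y^2/2}dy.$$
Here $b-\Psi(b)\sim1/b$ and $\Psi'(b)\to1$. It follows that $\bar v'=\phi(b)\sim\phi(\bar v)/e$, and integration gives
$$t\sim\frac e{\bar v\,\phi(\bar v)}\sim\frac1{b\kappa}.$$
Together with $v(t,y_0)-v(t,0)=O(\kappa)$, this proves part 1. It also gives
$$\Psi(b(t))-\Psi(b(t-s))=\int_{t-s}^t\kappa+O(1/t)\qquad\text{for }s\le t/2,$$
which proves part 2.

For part 3, put $S=\log^2t$. Apply (2) over time $S$ at $t+\delta$ and at $t$. The premium is smaller at $t+\delta$, since $b$ is nonnegative and nondecreasing. Subtracting, dividing by $\delta$ and using dominated convergence gives $g(t,\cdot)\le P_Sg(t-S,\cdot)$.

For $|y|\le2\log t$, the density of $Y_{s+S}$ differs from $\phi$ by $O((1+|y|)e^{-S})$ in $L^1((1+|x|)dx)$. Using part 2,
$$P_sg(t,\cdot)(y)\le\kappa(t-S)+O(e^{-S}\log t)\le(1+t^{-2/3})\kappa(t).$$

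Now put $x=\frac12\sqrt{\log t}$. The bound just proved, with $s=0$, gives
$$\kappa=\int g\phi\le O(e^{-S})+(1+t^{-2/3})\kappa\,\Phi(x)+g(t,x)\bar\Phi(x).$$
Since $\bar\Phi(x)=t^{-1/8+o(1)}$, we get $g(t,x)\ge(1-t^{-1/2})\kappa$. For $|y|\le(\log t)^{1/4}$, monotonicity gives $P_sg(t,\cdot)(y)\ge g(t,x)\Phi(x-|y|)\ge(1-t^{-1/10})\kappa$. ∎

## Appendix 2 *Proof of Lemma 5*

W.o.p. all $|y_k|$ and $|Z_k|$ are at most $\lambda$. By Lemma 3 and the lower bound on $q$, we have $\ell\le s$, so the clock is nonincreasing. The arguments about careful steps below apply to any nondecreasing, left-continuous threshold that is at least $b$.

*Part 1.* Call a careful step *full* if $\sigma_s=\lambda^{-3}$, which implies $s\ge1-e^{-s}\ge\lambda^{-6}/2$. At most $2\lambda^6D_*$ full steps start with $D<D_*$. By (5) with $j=200$, only $O(N\lambda^6M^{-400})$ start with $|y|>M$. So there are $O(N\lambda^{-14})$ full steps.

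Call a careful step *short* if it is not full and $s<D$. Let $d=b(D)-y$ be the distance to the threshold before such a step, and $d'$ the distance after it. The definition of $s$ gives
$$b(D-s)-y\le\lambda\sigma_s\le\min\{d,\lambda^{-2}\}.$$
Since $|y|(1-e^{-s})\le\lambda\sigma_s^2$, (1) gives
$$d'\le\min\{d,1\}\,\big(1+\lambda^{-3}-Z/\lambda\big)^+.$$
The square root of the last factor has mean $1-(1+o(1))/(8\lambda^2)$. By Markov's inequality and a union bound, w.o.p. every product of $\lceil\lambda^5\rceil$ consecutive such factors is below $e^{-\lambda^2}$. So no run of short steps is longer than $\lceil\lambda^5\rceil$.

A short step is not followed by a regular one. This is clear if $D<D_*$. Otherwise the step starts at $y\ge b(D-s)-1>M+1$ and moves $y$ by less than 1. Every run of short steps except possibly the last is therefore followed by a full step. At most one step has $s=D$. The total is $O(N\lambda^{-9})$.

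*Part 2.* We show that the right side of (8) is nonnegative up to a negligible error whenever $|y|\le\lambda$.

In a careful step, for $a<s$,
$$b(D-a)-ye^{-a}\ge\lambda\sigma_a-\lambda\sigma_a^2\ge\lambda\sigma_a/2.$$
The threshold is thus at least $\lambda/2$ conditional standard deviations away, and the premium in (8) is negligible.

In a regular step, $s=O(\log\lambda)$. With $b=b(D)$, Lemma 1 gives $b(D-s)\ge b-N^{-3/4}$. Times $a$ with $\sigma_a\le1/\lambda$ contribute negligibly to the premium. At other times, the log-density of $Y_a$ has slope $O(\lambda^3)$ on $[b-1,b+1]$, so
$$P(b-N^{-3/4}\le Y_a<b)=O(N^{-3/4}\lambda^3)\,P(b\le Y_a\le b+\lambda^{-3}).$$
By Lemma 3 and $b^2\sim2\lambda$, up to a negligible error,
$$\int_0^sE_y[Y_a;Y_a\ge b(D-a)]\,da\le(1+0.7/\lambda)\,\kappa(D)\Lambda_q(y).\tag{17}$$
By Lemma 1, the first integral in (8) is at least $(1-N^{-1/11})(1+1/\lambda)\kappa(D)\Lambda_q(y)$, which is at least the right side of (17).

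Summing over the steps gives $Ev(D_\nu,y_\nu)\ge v(D_0,y_0)$ up to a negligible error. At a purchase in line 1, $v(D_\nu,y_\nu)\le y_\nu+e^{-\lambda^2}$. To make the policy admissible, buy at the current quote whenever another step would exceed $N$ quotes or pass $T$. By assumption, this changes the policy only on an event of negligible probability. ∎
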